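# Contrastive Learning Beyond Second Moments in the High Dimensional Limit: One Sample Is Not Enough, Two Are

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which data augmentations make a contrastive objective reward non-Gaussian features. The data consist of finitely many hidden features in a high-dimensional Gaussian background that is known only approximately. We prove that no augmentation of a single sample rewards them. The two views may be arbitrary, and arbitrarily correlated, random functions of the sample. Even so, the critic fitted to Gaussian noise with the same mean and covariance is asymptotically optimal on the real data. This holds for InfoNCE and for bounded pairwise losses. For InfoNCE it persists until the logarithm of the batch size reaches the uncertainty about the background, and this order is sharp. Two samples remove the obstruction. If a second sample is added to one view and subtracted from the other, every Gaussian background cancels. Any nearly optimal critic, together with the first two moments, then identifies the data distribution within the model, uniformly in the dimension and the batch size.

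## I. Introduction

Contrastive learning (CL) trains a network to recognize when two views come from the same sample [2], [3]. The augmentation that produces the views decides what this task rewards. A basic question is whether some augmentation, designed without knowing the features, forces a good solution to find them.

One group of works gives guarantees when the augmentation is already suited to the data or the task [4], [5]. The InfoMin principle [6] describes the ideal case, in which the views share the relevant information and nothing else. A second group shows that a small loss need not give good features [7]–[10]. Those results concern particular constructions or regimes, such as augmentations that do not overlap [10]. Useful representations can also be trained on synthetic noise [11], and for stationary signals with certain augmentations the optimal representation performs a partial whitening [12]. These results leave open whether a better augmentation would change the picture.

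Our starting point is the analysis of a one-neuron model by Meng and Wang [1]. They found that escape from an uninformative initialization is governed by the second moment of the hidden variable. They also allowed the noises in the two branches to be dependent, and found that negative correlation helps. We study second moments and correlated views at the level of the objective, for all augmentations and unrestricted networks. Our contributions are the following.

- For every augmentation of a single sample, a critic that depends only on the mean and covariance is asymptotically optimal (Theorem 1).
- Negatively correlated noise taken from a second sample makes every nearly optimal critic identify the data distribution, with no knowledge of the background (Theorem 2).
- The condition on the batch size in Theorem 1 is sharp in order (Proposition 3).

The main tool is a rigidity lemma. If a contrastive task on a single sample is insensitive to a random Gaussian perturbation, then it is insensitive to a random non-Gaussian one. The closest earlier result we know is that of Dharamshi et al. [14], who show that one Gaussian vector of unknown covariance cannot be split nontrivially into exactly independent parts that together recover it. A classical relative is Lévy's work on the indecomposability of Wishart laws [15]. Here the views may be dependent and may discard information, and all identities hold only approximately. We combine the lemma with a telescoping argument in the spirit of the pinning lemma [16], and with the description of random projections by overlaps [17]. The cancellation in Theorem 2 is the one in the Kac–Bernstein theorem [13]. Other samples have been used as augmentation noise before [18]; the opposite signs are what matter here.

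Section II defines the models, and Section III states the impossibility theorem. Section IV shows how to escape it, and Section V concludes. All proofs are in the supplementary material.

## II. Models for Theoretical Analysis

### A. Data Model

Write $\mathcal N_k$ for the standard Gaussian law on $\mathbb R^k$. A $k$-frame is an $N\times k$ matrix with orthonormal columns. As in the sphere model of [1], let
$$s=Uc+(I-UU^\top)g,\qquad c\sim P_c,\quad g\sim\mathcal N_N .$$
The feature matrix $U$ is a uniformly random $d$-frame. If $r=dP_c/d\mathcal N_d$, then $s$ has density $r(U^\top s)$ with respect to $\mathcal N_N$.

The observed sample is $x=T(s)=m+Fs$, where $T$ is an invertible affine map. We call $\mathcal N(m,FF^\top)$ the *background*. The designer of the augmentation knows an arbitrary nominal map $T_0$. The true map differs from it by $J$ small distortions:
$$T=T_0\circ S_1\circ\cdots\circ S_J,\qquad S_j(v)=v+V_j\big[(D-I)V_j^\top v+\beta e_3\big]. \tag{1}$$
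Here the $V_j$ are uniformly random $3$-frames, and
$$D^2=\operatorname{diag}(1+\alpha,\ 1-\alpha-\beta^2,\ 1),\qquad 0<\alpha\le\tfrac15,\quad 0\le\beta\le\tfrac12 .$$
Each $S_j$ stretches one random direction, shrinks a second and shifts along a third. It preserves the mean squared norm of a standard Gaussian vector. The constants $\alpha,\beta$ may be arbitrarily small, and $\beta=0$ corresponds to a known mean.

The variables $U,J,V_1,V_2,\dots$ are independent. They are drawn once and shared by all samples.

### B. General Model for Contrastive Learning

A *single-sample augmentation* $\mathcal A$ is any Markov kernel that maps $x$ to a pair of views $(y,z)$ in standard Borel spaces. This covers independent or correlated noise, crops, complementary masks and nonlinear encodings.

Let $P$ be the law of $(y,z)$, with marginals $P_Y,P_Z$, and let $Q=P_Y\otimes P_Z$. Put $\rho=dP/dQ$, with $\rho=\infty$ on the singular part of $P$. A *critic* is a measurable score $f(y,z)$, for example the inner product of two embeddings. We consider two kinds of loss.

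*InfoNCE with batch size $B\ge2$.* Draw $n$ uniformly from $\{1,\dots,B\}$ and $(y,z_n)$ from $P$. Draw the other $z_i$ independently from $P_Z$. Set
$$\mathcal L(f)=-\mathbb E\log\pi^f_n,\qquad \pi^f_i=\frac{e^{f(y,z_i)}}{\sum_je^{f(y,z_j)}} .$$
We allow $f=\infty$ on a $Q$-null set and $f=-\infty$ on a $P$-null set. The optimal critic is $\log\rho$, for which $\pi^f$ is the posterior law of $n$. The minimal loss lies in $[0,\log B]$.

*Pairwise losses.* For critics with values in $[-1,1]$ and fixed continuous functions $\ell_\pm$, set
$$\mathcal L(f)=\int\ell_+(f)\,dP+\int\ell_-(f)\,dQ .$$
This includes the sigmoid, margin and spectral losses with normalized embeddings, and the covariance term of [1] with bounded outputs. With $\eta=dP/d(P+Q)$, we take as optimal critic the least pointwise minimizer of $\eta\ell_++(1-\eta)\ell_-$.

## III. High-dimensional Limit of the Contrastive Objective

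### A. Assumptions

**A.1 Hidden variables.** $P_c$ is non-Gaussian, with mean zero and identity covariance. Its density ratio satisfies $r>0$ and $r\in L^p(\mathcal N_d)$ for some $p>1$. If $\beta=0$, we also assume that $r$ is even.

**A.2 Uncertain background.** The law of $J$ on the nonnegative integers is unimodal, and each atom has mass at most $1/M$. Examples are the uniform law on $\{1,\dots,M\}$ and the Poisson law with mean $M^2$.

**A.3 Knowledge of the designer.** The augmentation may depend on every parameter of the model, but not on the realized $U,J,V_j$.

The quantities $d,P_c,\alpha,\beta$ stay fixed as $N\to\infty$. Everything else may vary with $N$. The density condition in A.1 holds for any bounded variable smoothed by an arbitrarily small Gaussian noise.

### B. Performance Metric

The *regret* of a critic is $\mathcal R(f)=\mathcal L(f)-\inf_{f'}\mathcal L(f')$, evaluated on the real data for the given $(T,U)$.

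The *Gaussian critic* $f_{\rm G}$ is the optimal critic when the same augmentation is applied to pure background noise $\mathcal N(m,FF^\top)$. It depends only on the mean and covariance of the data. In particular, it is independent of $U$.

### C. Optimality of the Gaussian Critic

**Theorem 1.** *Assume A.1–A.3, and suppose that either*

*(a) the loss is InfoNCE and $\log B=o(\min\{M,N\})$, or*

*(b) the loss is pairwise and $M\to\infty$.*

*Then*
$$\lim_{N\to\infty}\ \sup_{\mathcal A}\ \mathbb E_{T,U}\,\mathcal R(f_{\rm G})=0,$$
*where the supremum is over all single-sample augmentations.*

Once a network can express $f_{\rm G}$, knowing the features lowers its loss by only $o(1)$. This is unsurprising when the views are so similar that the loss is already near zero. The theorem also covers every intermediate regime, so tuning the augmentation cannot help.

The proof has two parts. First, a random distortion lowers the expected optimal loss by at least the regret of ignoring it, up to $o(1)$. The optimal loss has a bounded range, so most distortions can be ignored. Second, the rigidity lemma shows that the features can be ignored whenever a distortion can. It is the second part that fails for views built from two samples.

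The evenness assumption for $\beta=0$ is needed. If $\sigma$ is a random sign, the views $(\sigma x,\sigma)$ are independent for every centered Gaussian $x$, but dependent when the law of $x$ is not symmetric.

## IV. Analysis of Correlated Views

### A. Negatively correlated noise cancels a known background

Consider the views
$$y=x+\gamma,\qquad z=x-\gamma, \tag{2}$$
which are studied in [1] with Gaussian $\gamma$. Let $\gamma\sim\mathcal N_N$, and let $x$ be Gaussian with covariance eigenvalues $\sigma_i^2$. The mutual information between the views is then
$$\sum_{i=1}^N\log\frac{1+\sigma_i^2}{2\sigma_i}.$$
It vanishes when the noise matches the background, and in that case only the features can link the views. However, every mismatched direction adds a positive term. Theorem 1 shows that no processing of a single sample repairs this.

### B. Noise drawn from the data cancels every Gaussian background

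A second sample has the right covariance automatically.

**Theorem 2.** *Assume A.1, let $T$ be any invertible affine map, and use InfoNCE with any $B\ge2$. In (2), let $\gamma$ be an independent data sample, with hidden variable $c'$.*

*(i) The optimal critic depends on $y$ only through $c+c'$, and on $z$ only through $c-c'$.*

*(ii) For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$ and $P_c$, with the following property. If a critic has regret at most $\varepsilon$ under both $(T,U)$ and $(T,U')$, then the two data distributions are within $\delta$ in total variation.*

*(iii) There is $\varepsilon_0>0$, depending only on $P_c$, such that any critic chosen independently of $U$ has regret greater than $\varepsilon_0$ with probability tending to one.*

Part (iii) applies to $f_{\rm G}$. Hence, in the regime of Theorem 1(a), two is the least number of samples per positive pair for which the objective can require more than second moments.

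*Example.* Take centered data and the quadratic neuron of [1]. With the views of Theorem 2, expanding the squares gives
$$\operatorname{Cov}\big((w^\top y)^2,(w^\top z)^2\big)=2\kappa_4(w^\top x)=2\kappa_4(w^\top FUc),$$
where $\kappa_4$ is the fourth cumulant. The Gaussian directions drop out of the population loss for every $F$, without whitening.

### C. The batch size must be exponential in the uncertainty

**Proposition 3.** *Assume A.1 and $\log B/(1+\mathbb EJ)\to\infty$. There is a single-sample augmentation, depending only on $T_0$, for which InfoNCE satisfies $\liminf_N\mathbb E\,\mathcal R(f_{\rm G})>0$.*

For $J$ uniform on $\{1,\dots,M\}$ with $M\le N$, the transition is therefore at $\log B\asymp M$. The proof shows that $M$ is also the order of the expected relative entropy of the data with respect to the nominal background.

## V. Conclusion

When the background is uncertain, no augmentation of a single sample makes these contrastive objectives require more than the mean and covariance. Adding and subtracting a second sample does, for every Gaussian background and every batch size.

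These are statements about population objectives, and Theorem 1 gives no convergence rate. They do not prevent a restricted architecture, such as the single neuron of [1], from selecting a feature. Nor do they cover augmentations that encode prior knowledge of the features. They show that, for single-sample augmentations in this model, a guarantee of feature learning cannot rest on a small regret alone. The training dynamics under the two-sample views remain to be analyzed.

---

# Supplementary Material

Section S-I collects facts on random projections, and Section S-II proves the rigidity lemma. Sections S-III and S-IV prove the two parts of Theorem 1. Section S-V proves the results of Section IV.

## S-I. Reference Model and Random Projections

We first consider an arbitrary sequence of augmentations acting directly on $s$. In the *reference model*, $s\sim\mathcal N_N$. In the *tilted model*, $s$ has density $r(U^\top s)$, where $U$ is a uniform $k$-frame and $r>0$ is a fixed density in $L^p(\mathcal N_k)$ with $p>1$.

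We use two tilts. One is the density in A.1. The other is
$$r_*=d\mathcal N(\beta e_3,D^2)/d\mathcal N_3 .$$
Since $\alpha\le1/5$, we have $r_*\in L^5$. If $g\sim\mathcal N_N$, then $S_j(g)$ has density $r_*(V_j^\top s)$.

In Sections S-I to S-IV, the symbols $P,Q,\rho,\eta$ refer to the reference model, and a superscript $U$ marks the tilted one. Limits are along any sequence $N\to\infty$ with $\log B=o(N)$. For pairwise losses we set $B=2$.

Choose $\delta_N\to0$ with $N\delta_N^2/\log B\to\infty$, and write $\hat s=s/|s|$. Call $s$ *typical* if $\big||s|^2/N-1\big|\le\delta_N$. Call a pair $(s,s')$ typical if both vectors are typical and $|\langle\hat s,\hat s'\rangle|\le\delta_N$. Two independent standard Gaussian vectors form an atypical pair with probability $\epsilon_N\le Ce^{-N\delta_N^2/C}$. Thus
$$B^a\epsilon_N\to0\qquad\text{for every fixed }a. \tag{S-1}$$

Write $U=G(G^\top G)^{-1/2}$, where $G$ is an $N\times k$ standard Gaussian matrix. For $h\in L^2(\mathcal N_k)$, let $h_q$ be its Hermite coefficient tensors, normalized so that $\sum_q\|h_q\|^2=\|h\|_2^2$. All tensor norms are Frobenius norms. For unit vectors $\theta,\theta'$, Mehler's formula [20] gives
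$$\mathbb E_G\big[h(G^\top\theta)h(G^\top\theta')\big]=\sum_{q\ge0}\|h_q\|^2\langle\theta,\theta'\rangle^q . \tag{S-2}$$
In particular, the covariance of the two factors is at most $\|h\|_2^2|\langle\theta,\theta'\rangle|$ in absolute value.

**Lemma 4.**

*(i) For $1\le p'<p$, we have $\mathbb E_G|r(U^\top s)-r(G^\top\hat s)|^{p'}\to0$ uniformly over typical $s$.*

*(ii) Fix $A<\infty$. Uniformly over functions $\psi:\mathbb R^N\to[0,B]$ with $\int\psi\,d\mathcal N_N\le A$,*
$$\mathbb E_U\Big|\int\psi(s)\big(r(U^\top s)-1\big)\,d\mathcal N_N(s)\Big|\to0 .$$

*(iii) Let $\bar r(s)=\mathbb E_Ur_*(U^\top s)$. Uniformly over typical pairs, $\bar r(s)\to1$ and $\mathbb E_U[r_*(U^\top s)r_*(U^\top s')]\to1$. Moreover, $\|\bar r-1\|_{L^2(\mathcal N_N)}=O(1/N)$.*

*Proof.* (i) We have $U^\top s=(G^\top G/N)^{-1/2}(|s|/\sqrt N)\,G^\top\hat s$ and $G^\top\hat s\sim\mathcal N_k$. This gives the claim for bounded Lipschitz functions in place of $r$.

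The Lebesgue density of $U^\top s$ at $v$ is proportional to $(1-|v|^2/|s|^2)_+^{(N-k-2)/2}$. For typical $s$ it is at most $Ce^{-(1-o(1))|v|^2/2}$. Its ratio to $\mathcal N_k$ is therefore eventually bounded in each $L^a$ with $a<\infty$. Approximate $r$ in $L^p$ by bounded Lipschitz functions and apply Hölder's inequality.

(ii) We may replace $r(U^\top s)$ by $r(G^\top\hat s)$. For typical $s$ this follows from (i), and for the rest from Hölder's inequality and (S-1). Let $h=\min\{r,A'\}$. Replacing $r-1$ by $h-\mathbb Eh$ costs at most $2A\|r-h\|_1$. By (S-2), the resulting centered integral has variance at most $A'^2(A^2\delta_N+B^2\epsilon_N)$, which tends to zero. Now let $A'\to\infty$.

(iii) The first two claims follow from (i) with $p'=2$ and from (S-2). For the last, let $U'$ be an independent frame and $O=U^\top U'$. The Hermite expansion gives
$$\|\bar r-1\|_2^2=\sum_{q\ge1}\mathbb E\big\langle r_{*,q},O^{\otimes q}r_{*,q}\big\rangle .$$
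The odd terms vanish because $O$ and $-O$ have the same law. The term $q=2$ equals $(\operatorname{tr}r_{*,2})^2/N$, which is zero because $\operatorname{tr}D^2+\beta^2=3$. The remaining terms sum to at most $\|r_*\|_2^2\,\mathbb E\|O\|_{\rm op}^4=O(N^{-2})$. ∎

For a probability measure $\mu$ on the unit sphere, define the random variable
$$r[\mu]=\int r(G^\top\theta)\,\mu(d\theta).$$
It has mean one. Let $\mu_{y,z},\mu_y,\mu_z$ be the conditional laws of $\hat s$ given the indicated views, in the reference model.

The densities of $P^U,P^U_Y,P^U_Z$ with respect to $P,P_Y,P_Z$ are the corresponding conditional expectations of $r(U^\top s)$. We call them $L(y,z),L(y),L(z)$. They are positive and bounded in $L^p$. By Lemma 4(i),
$$L(y,z)-r[\mu_{y,z}],\quad L(y)-r[\mu_y],\quad L(z)-r[\mu_z]\ \longrightarrow\ 0 \tag{S-3}$$
in $L^1$, where $(y,z)\sim P$ is independent of $G$.

## S-II. The Rigidity Lemma

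For sequences of probability measures on unit spheres, write $\mu\perp\mu'$ if $\iint\langle\theta,\theta'\rangle^2d\mu\,d\mu'\to0$. For four such sequences, put
$$\Phi_r=r[\mu_1]\,r[\mu_2]-r[\mu_3]\,r[\mu_4].$$

**Lemma 5 (Rigidity).** *Suppose that $\mu_1\perp\mu_2$, $\mu_3\perp\mu_4$ and $\mu_2\perp\mu_4$. If $\Phi_{r_*}\to0$ in probability, then $\Phi_r\to0$ in probability for every $r$ satisfying A.1.*

*Proof.* Let $K_i^{(q)}=\int\theta^{\otimes q}d\mu_i$ and $K_i=K_i^{(2)}$. These tensors have norm at most one, and
$$\big\langle K_i^{(q)},K_j^{(q)}\big\rangle=\iint\langle\theta,\theta'\rangle^q\,d\mu_i\,d\mu_j .$$
For $q\ge1$, this tends to zero when $\mu_i\perp\mu_j$. We write $\approx$ when the difference of two tensors tends to zero in norm.

*Step 1: moment identities.* The variables $\Phi_{r_*}$ are bounded in $L^{5/2}$, so they tend to zero in $L^2$. Write
$$\Phi_{r_*}=\int r_*(G^\top\theta)\,r_*(G^\top\theta')\,d(\mu_1\otimes\mu_2-\mu_4\otimes\mu_3).$$
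Replace $\theta'$ by a nearest unit vector $\theta''$ orthogonal to $\theta$, so that $|\theta'-\theta''|\le2|\langle\theta,\theta'\rangle|$. The integrand changes in $L^2$ by at most
$$\|r_*\|_4\,\|r_*(G^\top\theta')-r_*(G^\top\theta'')\|_4 .$$
This is a bounded function of $|\theta'-\theta''|$ alone, and it tends to zero with $|\theta'-\theta''|$. Since $\mu_1\perp\mu_2$ and $\mu_3\perp\mu_4$, the modified integral $\Phi'$ also tends to zero in $L^2$.

For any $\Phi'\in L^2$, the degree-$q$ Taylor coefficient of $V\mapsto\mathbb E\Phi'(G+V)$ is the kernel of its $q$th Wiener chaos component. Its norm is at most $\|\Phi'\|_2/\sqrt{q!}$ [20].

For orthonormal $\theta,\theta''$, the vectors $G^\top\theta$ and $G^\top\theta''$ are independent. With $V=(v_1,v_2,v_3)$ and $W=\theta\theta^\top+\theta''\theta''^\top$, a Gaussian integral gives
$$\mathbb E\big[r_*((G+V)^\top\theta)\,r_*((G+V)^\top\theta'')\big]=\exp\Big(\tfrac\alpha2v_1^\top Wv_1-\tfrac{\alpha+\beta^2}2v_2^\top Wv_2+\beta\langle\theta+\theta'',v_3\rangle\Big).$$
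So each coefficient of this function, integrated against the signed measure, tends to zero. In each coefficient we may change $\theta''$ back to $\theta'$ at a cost $o(1)$.

The terms of degree $2$ in $v_1$, and of bidegree $(2,2)$ in $(v_1,v_2)$, give
$$K_1+K_2\approx K_3+K_4, \tag{S-4}$$
$$K_1\otimes K_2+K_2\otimes K_1-K_3\otimes K_4-K_4\otimes K_3\approx K_3^{(4)}+K_4^{(4)}-K_1^{(4)}-K_2^{(4)}. \tag{S-5}$$
If $\beta>0$, put $b=1$ and use the terms in $v_3$ alone. If $\beta=0$, put $b=2$ and use the terms in $v_1$ alone. With $\odot$ denoting the symmetrized tensor product, we get for each $q$
$$\sum_{i=0}^q\binom qi K_1^{(bi)}\odot K_2^{(bq-bi)}\approx\sum_{i=0}^q\binom qi K_4^{(bi)}\odot K_3^{(bq-bi)}. \tag{S-6}$$

*Step 2: a dichotomy.* Let $\Delta=K_1-K_4$ and $\Gamma=K_2-K_4$. By (S-4), $\Delta\approx K_3-K_2$. The left side of (S-5) is therefore $\approx E$, where
$$E=\Delta\otimes\Gamma+\Gamma\otimes\Delta .$$
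The right side of (S-5) is symmetric in all four indices. Hence $E\approx E'$, where $E'$ is $E$ with its two middle indices exchanged. Direct expansion gives
$$\|E\|^2\ge2\|\Delta\|^2\|\Gamma\|^2,\qquad\langle E,E'\rangle=4\|\Delta\Gamma\|^2 .$$
Since $0\preceq K_i\preceq I$, we have $\|K_iK_j\|^2\le\operatorname{tr}(K_iK_j)$. The three orthogonality assumptions now imply
$$\Delta\Gamma\approx(K_1-K_4)K_2-(K_3-K_2)K_4\approx0 .$$
Thus $\|\Delta\|\,\|\Gamma\|\to0$. Every subsequence has a further subsequence on which $\Gamma\to0$ or $\Delta\to0$, so it suffices to treat these two cases.

*Step 3: the two cases.* Suppose $\Gamma\to0$. Then $\|K_2\|^2+\|K_4\|^2=\|\Gamma\|^2+2\operatorname{tr}(K_2K_4)\to0$. Hence $K_2^{(q)}\approx K_4^{(q)}\approx0$ for all $q\ge1$, and (S-6) gives $K_1^{(bq)}\approx K_3^{(bq)}$.

Suppose instead that $\Delta\to0$. Then $\operatorname{tr}(K_1K_3)=\operatorname{tr}(K_4K_2)+o(1)\to0$. So each of $\mu_1,\mu_4$ is orthogonal to each of $\mu_2,\mu_3$. We claim that $K_1^{(bq)}\approx K_4^{(bq)}$ and $K_2^{(bq)}\approx K_3^{(bq)}$ for all $q$. This is trivial for $q=0$. If it holds below $q$, then (S-6) reduces to
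$$K_1^{(bq)}-K_4^{(bq)}\approx K_3^{(bq)}-K_2^{(bq)} .$$
The inner product of the two sides tends to zero, so both sides tend to zero. This proves the claim.

*Step 4: return to $r$.* Let $h=\min\{r,A\}$, which is even when $b=2$. By (S-2),
$$\mathbb E\big(h[\mu_i]-h[\mu_j]\big)^2=\sum_q\|h_{bq}\|^2\,\big\|K_i^{(bq)}-K_j^{(bq)}\big\|^2 .$$
By dominated convergence, this tends to zero for the pairs $(1,3),(2,4)$ in the first case, and for the pairs $(1,4),(2,3)$ in the second. Letting $A\to\infty$ gives $r[\mu_i]-r[\mu_j]\to0$ in $L^1$ for those pairs. All four variables $r[\mu_i]$ are tight, so $\Phi_r\to0$ in probability. ∎

The lemma holds for every sequence of quadruples. Consequently $\mathbb E_G\min\{1,|\Phi_r|\}$ is uniformly small whenever the three overlaps and $\mathbb E_G\min\{1,|\Phi_{r_*}|\}$ are small enough. The lemma therefore also applies to random quadruples independent of $G$, with all convergences understood in measure.

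## S-III. Proof of Theorem 1(a)

Let $\pi$ and $\pi^U$ be the posteriors of $n$ in the reference and tilted models. Then
$$\pi_i^U=\frac{\pi_i\lambda_i}{\Lambda},\qquad\lambda_i=\frac{L(y,z_i)}{L(z_i)},\qquad\Lambda=\sum_i\pi_i\lambda_i .$$
Write $\mathbb E^U$ for expectation over $U$ and a tilted batch. The mean regret of the reference critic in the tilted model is
$$R(r)=\mathbb E^U\,\mathrm{KL}(\pi^U\|\pi)=\mathbb E^U\log(\lambda_n/\Lambda).$$

### A. A criterion for vanishing regret

Given a batch, draw a second index $n'$ from $\pi$, independently of $n$. Let $\nu$ be the law of $(y,z_n,z_{n'})$ in the reference model, restricted to the event $n'\ne n$. We denote its coordinates by $(y,z,z')$.

In the reference model, $n$ and $n'$ are i.i.d. given the observed batch. So $\nu$ is symmetric in $z,z'$, and its $(y,z)$ and $(y,z')$ marginals are at most $P$. Also $\nu\le(B-1)\,P\otimes P_Z$.

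Take
$$(\mu_1,\mu_2,\mu_3,\mu_4)=(\mu_{y,z},\ \mu_{z'},\ \mu_{y,z'},\ \mu_z). \tag{S-7}$$
Averaged over $P\otimes P_Z$, both $\mu_1\otimes\mu_2$ and $\mu_4\otimes\mu_2$ are the law of two independent uniform directions. Together with the symmetry of $\nu$, this gives
$$\int\Big(\iint|\langle\theta,\theta'\rangle|\,d\mu_i\,d\mu_j\Big)d\nu\le\delta_N+B\epsilon_N\to0 \tag{S-8}$$
for $(i,j)=(1,2),(3,4),(2,4)$. These are the orthogonality conditions of Lemma 5.

**Lemma 6.** *We always have $R(r)\le\int r\log r\,d\mathcal N_k$. Moreover, $R(r)\to0$ if and only if $\Phi_r\to0$ in measure under $\nu\otimes\operatorname{Law}(G)$, for the quadruple (S-7).*

*Proof. Step 1: reduction to total variation.* Fix $U$. Consider an auxiliary batch in which all $z_i$ are drawn from $P_Z^U$, and $y$ is drawn from the reference conditional law given $z_n$. Its posterior for $n$ is $\pi$. Relative to it, the tilted batch has density $\lambda_n$, or density $\Lambda$ when $n$ is unobserved. Thus $\mathbb E^U\log\Lambda\ge0$, and data processing gives
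$$R(r)\le\mathbb E^U\log\lambda_n\le\mathbb E^U\log L(y,z_n)\le\int r\log r\,d\mathcal N_k .$$

In the tilted model, the events $\{\Lambda<e^{-u}\}$ and $\{L(z_n)<e^{-u}\}$ each have probability at most $e^{-u}$. The event $\{L(y,z_n)>e^u\}$ has probability at most $\|r\|_p^pe^{-(p-1)u}$. So the positive parts of $\log(\pi_n^U/\pi_n)$ are uniformly integrable. Also, $\mathbb E^U|\pi_n/\pi_n^U-1|=\mathbb E^U\|\pi^U-\pi\|_1$. Together with Pinsker's inequality, this shows that $R(r)\to0$ if and only if $\mathbb E^U\|\pi^U-\pi\|_1\to0$.

With $n'$ still drawn from $\pi$, define
$$\tau=\mathbb E^U\big(1-\lambda_{n'}/\lambda_n\big)_+=\tfrac12\,\mathbb E^U\sum_{i,j}\big|\pi_i^U\pi_j-\pi_j^U\pi_i\big| .$$
The triangle inequality gives $\tau\le\mathbb E^U\|\pi^U-\pi\|_1\le2\tau$. It remains to decide when $\tau\to0$.

*Step 2: integrating out the other candidates.* Put
$$\varphi(t)=\int e^{-t\rho(y,z)}P_Z(dz),\qquad\varphi^U(t)=\int e^{-t\rho(y,z)}P^U_Z(dz).$$
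Given the batch, draw an independent exponential variable $t$ with rate $\sum_i\rho(y,z_i)$. Set $t=0$ if the rate is infinite. For a finite rate, the conditional density of $(n',t)$ is $\rho(y,z_{n'})\exp(-t\sum_i\rho(y,z_i))$.

Record only $G,y,z_n,z_{n'},t$ and whether $n'=n$. Integrating out the other candidates shows that the tilted law of this record has the following density with respect to its reference law:
$$\Theta=\begin{cases}L(y,z)L(z')\,(\varphi^U(t)/\varphi(t))^{B-2},&n'\ne n,\\ L(y,z)\,(\varphi^U(t)/\varphi(t))^{B-1},&n'=n.\end{cases}$$

We show that both powers tend to one in reference probability. We have $\Pr(t>u\mid y)\le\varphi(u)^{B-1}$, and $\varphi$ is continuous and nonincreasing. Hence $\varphi(t)^{B-1}\ge\varepsilon$ with probability at least $1-\varepsilon$. On this event, $\varphi(t)\ge\varepsilon$ and $(B-1)(1-\varphi(t))\le\log(1/\varepsilon)$.

Hold such a pair $(y,t)$ fixed, and apply Lemma 4(ii) to
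$$\psi(s)=(B-1)\int\big(1-e^{-t\rho(y,z)}\big)\Pr(dz\mid s).$$
This gives $(B-1)(\varphi(t)-\varphi^U(t))\to0$ in probability on that event. Since $\varepsilon$ is arbitrary, both powers tend to one.

*Step 3: uniform integrability of $\Theta$.* By Step 2 and (S-3), $\Theta$ equals $r[\mu_1]r[\mu_2]$ on $\{n'\neq n\}$ and $r[\mu_1]$ on $\{n'=n\}$, up to an error that vanishes in probability. Let $h=\min\{r,A\}$ with $A\ge1$. Bounding $r$ below by $h$ and using (S-2) and (S-8), we get
$$\liminf\mathbb E\min\{\Theta,A^2\}\ge(\mathbb Eh)^2 .$$
Since $\mathbb E\Theta=1$, it follows that $\limsup\mathbb E(\Theta-A^2)_+\le1-(\mathbb Eh)^2$. This tends to zero as $A\to\infty$.

*Step 4: conclusion.* Under the reference law of the record,
$$\tau=\mathbb E\Big[\mathbf 1_{n'\ne n}\,(\varphi^U/\varphi)^{B-2}\big(L(y,z)L(z')-L(y,z')L(z)\big)_+\Big].$$
The integrand is at most $\Theta$. By Step 3, $\tau\to0$ exactly when the integrand vanishes in probability. By Step 2 and (S-3), this means that $(\Phi_r)_+\to0$ in measure. Exchanging $z$ and $z'$ preserves $\nu$ and changes the sign of $\Phi_r$, which finishes the proof. ∎

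### B. The effect of one distortion on the loss

**Lemma 7.** *For the tilt $r_*$, we have $\mathbb E_U\mathcal L^U(\log\rho)\le\mathcal L(\log\rho)+o(1)$.*

*Proof.* Let $\xi=-\log\pi_n$ in a reference batch. Since $\pi$ is the posterior of $n$, we have $\Pr(\xi>\log B+u)\le e^{-u}$. Thus $\|\xi\|_2\le\log B+2$.

The identity $\log(1+a'/a)=\int_0^\infty e^{-ta}(1-e^{-ta'})\,dt/t$ gives
$$\mathcal L^U(\log\rho)=\mathbb E\Big[r_*(U^\top s)\int_0^\infty e^{-t\rho(y,z)}\big(1-\varphi^U(t)^{B-1}\big)\frac{dt}t\Big],$$
where $(s,y,z)$ follows the reference model. By convexity,
$$1-(\varphi^U)^{B-1}\le1-\varphi^{B-1}+(B-1)\varphi^{B-2}(\varphi-\varphi^U).$$
Let $(s',z')$ be an independent reference sample and its second view. Then $\varphi-\varphi^U=\mathbb E_{s',z'}[(1-e^{-t\rho(y,z')})(r_*(U^\top s')-1)]$. Therefore
$$\mathbb E_U\mathcal L^U(\log\rho)\le\mathbb E[\bar r(s)\,\xi]+\mathbb E\big[w\,r_*(U^\top s)\big(r_*(U^\top s')-1\big)\big], \tag{S-9}$$
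where
$$w=(B-1)\int_0^\infty e^{-t\rho(y,z)}\big(1-e^{-t\rho(y,z')}\big)\varphi(t)^{B-2}\,\frac{dt}t .$$
By Lemma 4(iii), the first term of (S-9) is $\mathcal L(\log\rho)+O(\log B/N)$.

For the second term we need two bounds on $w$. Since $\int\rho(y,z)P_Z(dz)\le1$, we have $1-\varphi(t)\le t$. Also $\mathbb E[e^{-t\rho(y,z)}\mid y]=-\varphi'(t)$ for $t>0$. Hence
$$\mathbb Ew\le\mathbb E\int_0^\infty(B-1)(-\varphi')\varphi^{B-2}\,dt\le1 .$$
Next, let $Z$ be the sum of $\rho(y,\cdot)$ over $B-2$ further independent candidates. Then
$$w=(B-1)\,\mathbb E\Big[\log\Big(1+\frac{\rho(y,z')}{\rho(y,z)+Z}\Big)\,\Big|\,y,z,z'\Big]\le(B-1)\,\mathbb E[\xi\mid y,z,z'],$$
so $\|w\|_2\le B(\log B+2)$.

Typical pairs $(s,s')$ contribute $o(1)$ to the second term of (S-9), by Lemma 4(iii) and $\mathbb Ew\le1$. By Hölder's inequality, the other pairs contribute at most $\|w\|_2\|r_*\|_4(\|r_*\|_4+1)\epsilon_N^{1/4}$. This tends to zero by (S-1). ∎

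### C. Telescoping over the distortions

The preceding lemmas hold for every sequence of augmentations. Hence the error in Lemma 7 is uniform over augmentations. For the same reason, Lemmas 5 and 6 give the following. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$ and every augmentation,
$$R(r_*)\le\delta\quad\Longrightarrow\quad R(r)\le\varepsilon . \tag{S-10}$$

Fix $\mathcal A$. Let $\mathcal A_j$ be the random augmentation that applies $T_0\circ S_1\circ\cdots\circ S_j$ and then $\mathcal A$. Let $R_j(\cdot)$ be its mean regret function. Let $H_j\in[0,\log B]$ be its expected minimal loss in the reference model.

The reference model of $\mathcal A_{j+1}$ is the model of $\mathcal A_j$ tilted by $r_*$ along the fresh frame $V_{j+1}$. Lemma 7 therefore gives, uniformly in $j$ and $\mathcal A$,
$$H_{j+1}+\mathbb ER_j(r_*)\le H_j+o(1).$$
Put $p_j=\Pr(J=j)$ and $p_{-1}=0$. Unimodality gives $\sum_j(p_j-p_{j-1})_+=\max_jp_j\le1/M$. Summation by parts now yields
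$$\mathbb ER_J(r_*)\le\sum_j(p_j-p_{j-1})H_j+o(1)\le\frac{\log B}M+o(1)\to0 . \tag{S-11}$$

The real data form the model of $\mathcal A_J$ tilted by $r$, and its reference critic is $f_{\rm G}$. By (S-10), Lemma 6 and Markov's inequality,
$$\mathbb E\mathcal R(f_{\rm G})=\mathbb ER_J(r)\le\varepsilon+\frac{\mathbb ER_J(r_*)}{\delta}\int r\log r\,d\mathcal N_d .$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## S-IV. Proof of Theorem 1(b)

In this section let $\nu=(1-\eta)P=\eta Q$, and define
$$X=L(y,z)-L(y)L(z),\qquad e(r)=\mathbb E_U\int|X|\,d\nu\le2 .$$
With $w=\eta L(y,z)+(1-\eta)L(y)L(z)$, we have
$$P^U=wP+X\nu,\qquad Q^U=wQ-X\nu . \tag{S-12}$$
A pointwise optimal critic for $(P,Q)$ is also optimal for $(wP,wQ)$. So the mean regret of the reference critic is at most $2\|\ell_+-\ell_-\|_\infty\,e(r)$.

To control $e(r_*)$, use the square loss $\int(1-f)^2dP+\int f^2dQ$. Its optimal critic is $\eta$, and its minimum lies in $[0,1/2]$. By (S-12), $(\eta^U-\eta)(P^U+Q^U)=X\nu$. The Cauchy–Schwarz inequality shows that the mean regret of $\eta$ satisfies
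$$\mathbb E_U\int(\eta^U-\eta)^2\,d(P^U+Q^U)\ge\tfrac12e(r_*)^2 .$$
By Lemma 4(iii) and Scheffé's lemma, $\mathbb E_UP^U-P$ and $\mathbb E_UQ^U-Q$ tend to zero in total variation, uniformly over augmentations. So the analogue of Lemma 7 holds for the square loss. Write $e_j$ for the function $e$ associated with $\mathcal A_j$. The argument for (S-11) gives
$$\mathbb E\,e_J(r_*)^2\le1/M+o(1)\to0 .$$

It remains to pass from $r_*$ to $r$. Apply Lemma 5 to $(\mu_{y,z},\upsilon,\mu_y,\mu_z)$, where $\upsilon$ is uniform on the sphere. The measure $\upsilon$ is orthogonal to every sequence, and $r[\upsilon]\to1$ in probability by (S-2) and truncation. Since $\nu\le Q$, we also have $\mu_y\perp\mu_z$ in $\nu$-measure.

By (S-3), $X-\Phi_r\to0$ in measure. Since $\nu\le P$ and $\nu\le Q$, the variables $X$ are bounded in $L^p$, and hence uniformly integrable. Thus $e(r_*)\to0$ implies $e(r)\to0$ for every sequence of augmentations. As in Section S-III.C, we conclude that $\mathbb E\,e_J(r)\to0$ uniformly in $\mathcal A$. ∎

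## S-V. Proofs for Section IV

In this section $P$ and $\rho$ refer to the real data, $0<\rho<\infty$, and $f^*=\log\rho$. Let $P^{(3)}$ be the law obtained by drawing $y\sim P_Y$ and then $z,z'$ independently from $P(\cdot\mid y)$. Put $\Delta_f=f(y,z)-f(y,z')$.

**Lemma 8.** *For InfoNCE and every critic $f$,*
$$\int\min\{1,|\Delta_f-\Delta_{f^*}|\}\,\frac{B-1}{\rho(y,z)+\rho(y,z')+B-2}\,dP^{(3)}\le4\sqrt{2\mathcal R(f)} .$$

*Proof.* Draw $n'$ from the true posterior $\pi^*$, independently of $n$ given the batch, and put $a_i=\pi_i^f/\pi_i^*$. We have $\min\{1,|\log a|\}\le2|a-1|$. By Pinsker's inequality,
$$\mathbb E\min\{1,|\log a_n-\log a_{n'}|\}\le4\,\mathbb E\|\pi^f-\pi^*\|_1\le4\sqrt{2\mathcal R(f)} .$$
The difference $\log a_n-\log a_{n'}$ equals $\Delta_f-\Delta_{f^*}$ at $(y,z_n,z_{n'})$. On $\{n'\ne n\}$, this triple has density
$$(B-1)\,\mathbb E_Z\big[(\rho(y,z)+\rho(y,z')+Z)^{-1}\big]$$
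with respect to $P^{(3)}$. Here $Z$ is the sum of $\rho(y,\cdot)$ over the other candidates, and its mean given $y$ is $B-2$. Jensen's inequality completes the proof. ∎

### A. Proof of Theorem 2

(i) Write $x=T(s)$ and $\gamma=T(s')$. Separate invertible affine maps turn the views into $(s+s')/\sqrt2$ and $(s-s')/\sqrt2$. These maps depend only on $T$, so we may work in the new coordinates. By rotation invariance, the joint density of the views with respect to $\mathcal N_N\otimes\mathcal N_N$ is
$$r\Big(\frac{U^\top(y+z)}{\sqrt2}\Big)\,r\Big(\frac{U^\top(y-z)}{\sqrt2}\Big). \tag{S-13}$$
So the optimal critic $f_U$ is a fixed function of $U^\top y=(c+c')/\sqrt2$ and $U^\top z=(c-c')/\sqrt2$.

(ii) The weight in Lemma 8 is at least $(1+\rho(y,z)+\rho(y,z'))^{-1}$ for every $B\geq2$. Let $\chi_U$ be this lower bound multiplied by the density of $P^{(3)}$ with respect to $\mathcal N_N^{\otimes3}$. Define
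$$\Psi(U,U')=\int\min\{1,|\Delta_{f_U}-\Delta_{f_{U'}}|\}\,\min\{\chi_U,\chi_{U'}\}\,d\mathcal N_N^{\otimes3}.$$
If one critic has regret at most $\varepsilon$ under both frames, Lemma 8 and the triangle inequality give $\Psi(U,U')\le8\sqrt{2\varepsilon}$.

Both $\chi_U$ and $\Delta_{f_U}$ are fixed functions of $(U^\top y,U^\top z,U^\top z')$, and $\chi_U$ is positive and integrable. So $\Psi$ depends only on $U^\top U'$, and the same is true of the total variation distance between the data laws. Both can therefore be computed with frames in $\mathbb R^{2d}$. They are continuous on the compact set of such pairs of frames, because rotations act continuously in $L^1$ and in measure. It remains to show that $\Psi=0$ forces the two data laws to coincide.

If $\Psi=0$, then $f_U-f_{U'}$ is almost everywhere a function of $y$ alone. Let $h(s)=\log r(U^\top s)-\log r(U'^\top s)$. By (S-13), there are measurable functions $a,b$ with
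$$h\Big(\frac{y+z}{\sqrt2}\Big)+h\Big(\frac{y-z}{\sqrt2}\Big)=a(y)+b(z)\quad\text{a.e.}$$
Take one finite difference in $y$, one in $z$, and one that shifts $y$ and $z$ equally. These remove $b$, $a$ and the second copy of $h$, respectively. Thus all third differences of $h$ vanish almost everywhere.

The second differences of $h$ are then constants. They are symmetric, additive and continuous in the increments, so they define a bilinear form. After subtracting the associated quadratic form, the same argument applies to the first differences. Hence $h$ agrees almost everywhere with a polynomial of degree at most two.

Under both frames, $s$ has mean zero and identity covariance, so $h$ has the same expectation under both laws. The difference of these expectations is the sum of the two relative entropies between the laws. Hence the laws are equal.

(iii) Apply (ii) with $\delta=\frac12\mathrm{TV}(P_c,\mathcal N_d)>0$, and call the resulting constant $\varepsilon_0$. For independent uniform frames, $U^\top U'\to0$ in probability. By continuity, the distance between the data laws tends to
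$$\mathrm{TV}(P_c\otimes\mathcal N_d,\ \mathcal N_d\otimes P_c)\ge2\delta .$$
Therefore $\Pr_U(\mathcal R(f)\le\varepsilon_0)^2\to0$, uniformly over $T$ and over fixed critics $f$. ∎

### B. Proof of Proposition 3

We build noise-contrastive estimation [19] into the augmentation. Applying $T_0^{-1}$ first, we may assume that $T_0$ is the identity. Let $u(x)\in(0,1)^N$ be obtained by applying the standard normal distribution function to each coordinate. For $\omega$ uniform on the torus, take
$$y=\tfrac12u(x)+\omega,\qquad z=\tfrac12u(x)-\omega\pmod 1 .$$
Each view is uniform and independent of $x$, while the pair determines $x$. So $\rho(y,z)$ is the density of the data with respect to $\mathcal N_N$, evaluated at the reconstructed $x$. It follows that $f^*-f_{\rm G}=\log r(c)$. Under $P^{(3)}$,
$$\Delta_{f^*}-\Delta_{f_{\rm G}}=\log r(c)-\log r(c'),$$
with $c,c'$ independent and distributed as $P_c$.

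For fixed $v$, equation (1) gives $\mathbb E|S_j(v)|^2=(1-\beta^2/N)|v|^2+\beta^2$. Hence $\mathbb E|x|^2=N$ after averaging over $T$. Each $S_j$ changes the differential entropy by $\log\det D<0$. Therefore
$$\mathbb E\log\rho(y,z)=\int r\log r\,d\mathcal N_d+\log(1/\det D)\,\mathbb EJ .$$
Also $\mathbb E(\log\rho)_-\le1$, since $P(\rho<e^{-u})\le e^{-u}$. Markov's inequality and the assumption on $B$ give $\rho/B\to0$ in probability.

The weight in Lemma 8 thus tends to one in probability. Averaging that lemma over $(T,U)$ gives
$$\liminf_N\mathbb E\mathcal R(f_{\rm G})\ge\frac1{32}\Big(\mathbb E\min\{1,|\log r(c)-\log r(c')|\}\Big)^2 .$$
The right side is positive because $r$ is not constant. ∎
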